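# Block-Sparse Tensor Recovery: Short Proofs from One ℓ₁ Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Wang, Gao, Chen and Poor gave coherence guarantees for tensor generalized block orthogonal matching pursuit (T-GBOMP). We derive their support recovery theorem and their residual bound from one elementary estimate on the coefficients of a projected signal. Both results come out stronger: the amplitude needed for support recovery drops by a factor of order $\sqrt k$, and the constant in the residual bound becomes 1. A one-step exchange replaces the usual induction over scales. We also show that their noiseless exact recovery condition is false as printed, and we prove two corrected forms of it.

## I. Introduction

Consider a tensor $\mathcal X$ with $k$ nonzero blocks, observed through

$$\mathcal Y=\mathcal X\times_1D_1\times_2\cdots\times_nD_n+\mathcal N. \tag{1}$$

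T-GBOMP [1] is the block tensor form of generalized orthogonal matching pursuit (OMP) [2]. In each iteration it selects the $s$ blocks that correlate most with the residual and refits by least squares.

Lu *et al.* [1] state eight theorems and do not single one out. Three of them carry the recovery claims:

- Theorem 1, an exact recovery condition (ERC);
- Theorem 5, support recovery above a threshold on the signal-to-noise ratio (SNR);
- Theorem 7, a residual bound proportional to the noise.

We take these three as the main result. The last two have by far the longest proofs, and the error bounds in [1, Theorems 6 and 8] are deduced from them.

For $s=1$, support recovery is classical. One can use Tropp's ERC [3], [4], or compare the largest remaining coefficient with the interference [5], [6]. For $s>1$, wrong blocks are selected even in a successful run, and the analysis must control the projection away from them. Herzet *et al.* [7] do this without noise, through isometry bounds for the projected dictionary. Zhao *et al.* [8] give a coherence condition for generalized OMP in noise, which is the closest earlier statement to our Theorem 2. Conditions based on the restricted isometry property (RIP) appear in [9], [10]. The proof of [1, Theorem 5] treats the first iteration separately, splits each later correlation into three terms, and uses mixed block norms and a Neumann series.

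Residual bounds have needed more work. The proof of [1, Theorem 7] follows Wang *et al.* [11], whose method goes back to Zhang [12] (see [13] for a streamlined account). It sorts the coefficients into geometrically growing groups, proves exponential decay at each scale, and chooses a scale on which to induct. For incoherent dictionaries, Livshitz [14] gave a different argument for OMP, built from eleven lemmas. Multiple selection is treated in [15].

The contributions of this paper are the following.

1. We show that wrong selections do not enlarge the natural $\ell_1$ bound on the coefficients of the residual (**Lemma 2**). Support recovery then follows as it does for $s=1$ (**Theorem 2**). This gives [1, Theorem 5] in full (**Corollary 1**).

2. We show that each iteration allows one block to be deleted from a competing approximation at no cost. Hence the residual falls to the noise level (**Theorem 3**). This gives [1, Theorem 7] in full, with its constant replaced by 1 (**Corollary 2**).

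3. We give a counterexample to [1, Theorem 1] (Section V), so that statement cannot be proved as printed. **Theorem 1** proves it for $s=1$ and corrects it for all $s$.

No result of [1] is used. Beyond Geršgorin's theorem, the proofs of Theorems 2 and 3 need only elementary norm inequalities and Pythagoras' theorem.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. A block vector $z$ has blocks $z_i$, and $\|z\|_1=\sum_i\|z_i\|$. For a set $T$ of block indices, $A_T$ collects the corresponding column blocks of $A$. The orthogonal projector onto its range is $P_T$, and $P_T^\perp=I-P_T$.

### B. Block-Sparse Tensor Model and Useful Definitions

Each complex matrix $D_t$ has unit columns, grouped in blocks $D_{t[p]}$ of length $d_t$. Put $d=d_1\cdots d_n$. For $i=(i_1,\dots,i_n)$, put $A_i=D_{n[i_n]}\otimes\cdots\otimes D_{1[i_1]}$. Vectorizing (1) gives

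$$y=Ax+v=\sum_{i\in\Xi}A_ix_i+v,\qquad |\Xi|=k,$$

where $\Xi$ is the block support and $\|v\|=\|\mathcal N\|_F$. The shadow sparsity $k_t$ is the number of distinct $t$th coordinates in $\Xi$, so $k\le k_1\cdots k_n$. Set

$$x_{\min}=\min_{i\in\Xi}\|x_i\|,\qquad \mathrm{SNR}=\frac{\|Ax\|^2}{\|v\|^2},\qquad \mathrm{MAR}_*=\frac{\sqrt k\,x_{\min}}{\|x\|}.$$

The coherences $\varpi_t$ and $\tau_t$ of [1] are defined as follows. The number $d\varpi_t^n$ is the maximum of $\|A_i^{\rm H}A_j\|$ over pairs $i,j$ that agree in exactly $t$ modes. The number $\tau_t^{n-t}$ is the largest absolute inner product of two columns of one block $A_i$ that agree in exactly $t$ modes. Each column has $\underline C_t$ such partners, where $\underline C_t$ is the coefficient of $X^t$ in $\prod_p(X+d_p-1)$.

**Definition 1.** Let $\mu=d\varpi_{n-1}^n$, $\ \nu=\sum_{t<n}\underline C_t\tau_t^{n-t}$, and $\lambda=1-\nu+\mu$. Put

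$$\underline W_m=1-\nu-(m-1)\mu=\lambda-m\mu,\qquad \overline W_m=1+\nu+(m-1)\mu. \tag{2}$$

Our theorems use the tensor structure only through

$$\|A_i^{\rm H}A_i-I\|\le\nu,\qquad \|A_i^{\rm H}A_j\|\le\mu\quad(i\ne j). \tag{3}$$

The first bound is Geršgorin's theorem. For the second, note that $\|A_i^{\rm H}A_j\|=\prod_t\|D_{t[i_t]}^{\rm H}D_{t[j_t]}\|$. Each factor attains its maximum at a pair with $i_t=j_t$. The maximum over $i\ne j$ is therefore attained at a pair that differs in just one mode.

*Remark 1.* In [1], the term $(m-1)\mu$ is written $\sum_{t<n}C_t\,d\varpi_t^n$. Here $C_t$ counts the blocks, in a box of $m$ blocks, that share exactly $t$ coordinates with a given one. The constants are then used there as monotone functions of $m$ alone, valid for arbitrary sets of $m$ blocks. This requires the worst arrangement, with all blocks in a line, which gives (2). For $n=1$ there is no choice to make. We adopt (2) throughout, and we also prove Corollary 1 for shape-dependent values of $C_t$.

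## III. Useful Lemmas and the Recovery Algorithm

### A. Some Useful Lemmas

The first lemma records standard consequences of (3).

**Lemma 1.** *For every block vector $z$ and every index $i$,*

$$\|A_i^{\rm H}Az\|\ge\lambda\|z_i\|-\mu\|z\|_1, \tag{4}$$

$$\|A_i^{\rm H}Az\|\le\mu\|z\|_1\quad\text{if }z_i=0. \tag{5}$$

*If $z$ has at most $m$ nonzero blocks, then*

$$\underline W_m\|z\|^2\le\|Az\|^2\le\overline W_m\|z\|^2. \tag{6}$$

*Proof:* See Appendix A.

The second lemma is the key estimate. It says that projecting away $s$ arbitrary blocks costs no more than having one more block in the signal.

**Lemma 2.** *Suppose that $\underline W_{sK}>0$. Let $T$ and $J\neq\emptyset$ be disjoint sets with $|T|+s|J|\le sK$. Let $h$ be supported on $J$, with $\|h_j\|\le a$ for all $j$. Then*

$$\|A_i^{\rm H}P_T^\perp Ah\|\ge\underline W_K\,a\quad\text{if } i\in J\text{ and }\|h_i\|=a, \tag{7}$$

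$$\|A_g^{\rm H}P_T^\perp Ah\|\le K\mu a\quad\text{if }g\notin J. \tag{8}$$

*Proof:* See Appendix B.

The proof adapts the familiar bound on one entry of a null vector by its $\ell_1$ norm [16]. The lemma is a quantitative block relative of the condition in [7].

### B. T-GBOMP

Fix $1\le s\le k$, and start from $\Xi^0=\emptyset$ and $r^0=y$. Call $\|A_i^{\rm H}r^l\|$ the *score* of $i$. Iteration $l+1$ takes a set $\Theta$ of $s$ indices with the largest scores, breaking ties arbitrarily, and sets

$$\Xi^{l+1}=\Xi^l\cup\Theta,\qquad r^{l+1}=P_{\Xi^{l+1}}^\perp y.$$

Thus $|\Xi^l|\le sl$, and $r^l$ is the vectorized residual tensor.

The algorithm stops when $l=k$ or $\|r^l\|\le\epsilon$. It then keeps the $k$ largest blocks of the least-squares fit. As in [1], the results of Section IV-B assume that the iterations they mention are carried out.

## IV. Main Results

### A. Noiseless Recovery Conditions

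Let $\Psi_l$ consist of $s$ indices outside $\Xi$ with the largest scores, and put

$$Z_l=\frac{\|A_\Xi^{\rm H}r^l\|}{\max_{i\in\Xi}\|A_i^{\rm H}r^l\|}\le\sqrt k .$$

Theorem 1 of [1] asserts exact recovery when $A_\Xi$ has full column rank and every iteration satisfies

$$Z_l\,\|A_\Xi^\dagger A_{\Psi_l}\|<\sqrt s. \tag{9}$$

Section V shows that this is insufficient. The following is true.

**Theorem 1.** *Let $v=0$ and $\epsilon=0$. T-GBOMP returns $\mathcal X$ under either of the following conditions.*

*(a) $\underline W_{sk}>0$ and $\underline W_{2k}>0$.*

*(b) For every $l$ reached, with $V=\Xi\cup\Xi^l$, the matrix $A_V$ has full column rank, and $Z_l\|A_V^\dagger A_{\Psi_l}\|<\sqrt s$ if $r^l\ne0$.*

*Proof:* See Appendix G.

*Remark 2.* For $s=1$, the proof of (b) keeps $V=\Xi$ at every step, so it gives [1, Theorem 1] as printed. For $s\ge2$, part (a) shows that the printed theorem becomes true on adding $\underline W_{sk}>0$, and (9) is then not needed. Part (b) is Tropp's argument [3], and we claim no simplification of it.

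### B. Noisy Recovery Conditions

**Theorem 2.** *If $\underline W_{sk}>0$ and*

$$\underline W_{2k}\,x_{\min}>2\,\overline W_1^{1/2}\|v\|, \tag{10}$$

*then T-GBOMP selects every index of $\Xi$ within $k$ iterations.*

*Proof:* See Appendix C.

To state the result of [1], put $c_1=k^2s^2$, put $c_n=k^{n+1}s$ for $n>1$, and let

$$\Gamma=\sqrt{\tfrac sk\,\underline W_{sk}\,\underline W_{k^n}}-k^n\mu-\frac{c_n\mu^2}{\underline W_{sk}}.$$

**Corollary 1** ([1, Theorem 5])**.** *If $\underline W_{sk}>0$, $\underline W_{k^n}>0$ and*

$$\Gamma\cdot\mathrm{MAR}_*\sqrt{\mathrm{SNR}}>\sqrt k\;\overline W_{k_1\cdots k_n}^{1/2}\Big(\overline W_s^{1/2}+\sqrt s\;\overline W_{sk}^{1/2}\Big), \tag{11}$$

*then T-GBOMP selects every index of $\Xi$ within $k$ iterations.*

*Proof:* See Appendix D.

In [1], condition (11) is printed after division by $\Gamma\cdot\mathrm{MAR}_*$ and squaring. The derivation there presupposes $\Gamma>0$, and Section V shows that this sign cannot be ignored. For $v=0$, (11) means $\Gamma>0$.

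*Remark 3.* At zero coherence, (11) requires $x_{\min}>\sqrt k\,(1+s^{-1/2})\|v\|$, whereas (10) requires $x_{\min}>2\|v\|$. For $n=d=1$, condition (10) is the classical OMP condition [5], [6], now valid for every $s$ with $\underline W_{sk}>0$. For $n=d=1$ and $s\ge2$, the condition of [8] reads $\underline W_{s(k-1)+2}\,x_{\min}>2\|v\|$. It agrees with ours at $s=2$. For larger $s$ it allows somewhat more coherence but has a smaller noise margin. We compare only with the statement of [8], not with its proof.

The next theorem needs no lower bound on $x_{\min}$.

**Theorem 3.** *Let $\theta=|\Xi\setminus\Xi^l|$, and let $K\ge l+\theta$ be an integer. If*

$$\underline W_{sK}>0\qquad\text{and}\qquad\sqrt s\;\underline W_{2K}\ge\big(\overline W_1\overline W_s\big)^{1/2}, \tag{12}$$

*then $\|r^K\|\le\|v\|$.*

*Proof:* See Appendix E.

The corresponding result of [1] has parameters $\alpha,\eta,\gamma>0$. There $\alpha$ is the infimum of

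$$\frac{e^{p-2}s(e-1)}{e^{p-1}-1+(e-1)p}$$

over a range of integers $p$ that contains 1. Hence $\alpha\le s/e$, which is all we need. Put

$$\beta=\exp\Big(-\frac{\alpha\,\underline W_{sl+s\theta+\theta}}{\overline W_s}\Big),\qquad \omega=\max\Big\{\frac1{\eta(1-\eta\beta)},\ 1-\frac{\underline W_{sl+s+\theta}}{\overline W_s}\Big\},$$

$$q=\bigg[(1+\gamma)\frac{\overline W_{\theta^n}}{\underline W_k}\Big(\omega+\frac{\underline W_{sl+s+\theta}}{\eta\,\overline W_s}\Big)\bigg]^{1/2},\qquad b=\Big(\frac{1+\gamma^{-1}}{1-\beta}\Big)^{1/2}.$$

The constant of [1, Theorem 7] is

$$\xi=\frac{q(1+b)}{1-q}+b=\frac{q+b}{1-q}.$$

It is undefined or negative for $q\ge1$, so $q<1$ is implicit in that theorem.

**Corollary 2** ([1, Theorem 7])**.** *Let $\theta=|\Xi\setminus\Xi^l|$ and $0<\alpha\le s/e$. Suppose that $\underline W_k$, $\underline W_{sl+s+\theta}$ and $\underline W_{sl+s\theta+\theta}$ are positive, that $\eta\beta<1$, and that $q<1$. Then*

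$$\|r^{l+\theta}\|\le\|v\|\le\xi\|v\|.$$

*Proof:* See Appendix F.

*Remark 4.* Take $l=0$ and $K=k$ in Theorem 3, and let $Ax$ be a best $k$-block approximation of an arbitrary $y$. Then $\|r^k\|$ is at most the best $k$-block approximation error. For $n=d=1$ and $s=2$, condition (12) holds whenever $k\mu\le1/7$. For comparison, the preprint of [14] obtains three times the best error after $2k$ steps of ordinary OMP when $k\mu\le1/20$.

*Remark 5.* The observation that a wrong selection removes noise is present in [14]. Weighing the gain from an insertion against the cost of a deletion is familiar from greedy methods with replacement [17]. Here the deletion is made in the competing approximation, and the algorithm is unchanged. Our argument relies on coherence, so it does not replace [11]–[13] when only the RIP is known.

## V. Numerical Examples

We use the regular simplex, the usual extremal dictionary for coherence conditions (see [7]). Let $n=d=1$, and let $u_1,\dots,u_7$ be the standard basis of $\mathbb R^7$. The unit vectors

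$$A_i=\sqrt{7/6}\,\big(u_i-\tfrac17\mathbf 1\big)$$

span a six-dimensional space and have pairwise inner products $-1/6$.

Suppose that a proper subset $T$ has been selected, and let $\bar x$ be the mean of $x$ outside $T$. Let $\tilde x$ vanish on $T$ and equal $x_j-\bar x$ elsewhere. Then $A\tilde x=\sqrt{7/6}\,\tilde x$ is orthogonal to the range of $A_T$. Since $A\mathbf 1=0$, the vector $A(x-\tilde x)$ lies in that range. So the noiseless residual is $A\tilde x$, and the score of $j\notin T$ is $\frac76|x_j-\bar x|$.

**Condition (9) does not imply recovery.** Take $k=s=3$ and $x=(10,3,1,0,0,0,0)$. For any three indices $\Psi$ outside $\Xi$, every entry of $A_\Xi^\dagger A_\Psi$ is $-1/4$, so its norm is $3/4$. Since $Z_l\le\sqrt3$, condition (9) always holds. So does the sparsity bound of [1, Theorem 2], which here reads $Z_lk\mu<\sqrt s\,\underline W_k$. The run is as follows.

1. The scores are proportional to $(8,1,1,2,2,2,2)$. The algorithm selects index 1 and two of the last four indices, by symmetry 4 and 5.
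2. The scores of $2,3,6,7$ are proportional to $(2,0,1,1)$. The algorithm selects $2,6,7$.
3. The residual is zero, and the algorithm stops without selecting index 3.

The proof in [1, Appendix E] assumes that $r^l$ lies in the range of $A_\Xi$. That can fail once a wrong block has been selected.

**The sign of $\Gamma$ matters.** Take $k=4$, $s=1$ and $x=(10,11,12,13,0,0,0)$. Then $\underline W_4>0$, $\Gamma<0$ and the SNR is infinite, so the squared form of (11) holds. Yet the first three iterations select $5,6,7$.

## VI. Conclusions

Lemma 2 gives every iteration of T-GBOMP the same interference bound as the first. Applied to the true coefficients, it yields support recovery. Applied to the least-squares coefficients of a competing support, it yields the residual bound. Both conclusions contain the corresponding theorems of [1]. The ERC of [1] holds for $s=1$, and in general it must account for the wrong blocks already selected.

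## Appendix

### A. Proof of Lemma 1

We have $A_i^{\rm H}Az=A_i^{\rm H}A_iz_i+\sum_{j\ne i}A_i^{\rm H}A_jz_j$. By (3), the first term has norm at least $(1-\nu)\|z_i\|$, and the sum has norm at most $\mu(\|z\|_1-\|z_i\|)$. This gives (4) and (5).

Let $z$ be supported on $S$. Expanding $\|Az\|^2$ and using $2\|z_i\|\|z_j\|\le\|z_i\|^2+\|z_j\|^2$ gives

$$\big|\|Az\|^2-\|z\|^2\big|\le\sum_{i\in S}\Big(\nu+\sum_{j\in S\setminus\{i\}}\|A_i^{\rm H}A_j\|\Big)\|z_i\|^2, \tag{13}$$

and (6) follows. ∎

### B. Proof of Lemma 2

Write $P_T^\perp Ah=Az$, where $z$ agrees with $h$ outside $T$. For $j\in T$ we have $A_j^{\rm H}Az=0$. Since $\lambda>sK\mu$, inequality (4) gives $\|z_j\|\le\|z\|_1/(sK)$ for these $j$. Therefore

$$\|z\|_1\le\frac{|T|}{sK}\|z\|_1+|J|a\le\Big(1-\frac{|J|}K\Big)\|z\|_1+|J|a,$$

that is, $\|z\|_1\le Ka$. Now (7) follows from (4). Inequality (8) follows from (5) if $g\notin T$, and its left side is zero if $g\in T$. ∎

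### C. Proof of Theorem 2

We show by induction that $|\Xi\setminus\Xi^l|\le k-l$ for $l\le k$. This holds at $l=0$. Suppose that it holds at some $l<k$. Put $T=\Xi^l$ and $J=\Xi\setminus T$. We may assume that $J\ne\emptyset$.

Let $h$ be the restriction of $x$ to $J$, and let $h_i$ be its largest block, of norm $a\ge x_{\min}$. Then

$$r^l=P_T^\perp Ah+P_T^\perp v,$$

and the second term changes each score by at most $\overline W_1^{1/2}\|v\|$. By Lemma 2 with $K=k$, the score of $i$ exceeds that of every $g\notin J$ by at least

$$\underline W_ka-k\mu a-2\overline W_1^{1/2}\|v\|=\underline W_{2k}\,a-2\overline W_1^{1/2}\|v\|>0.$$

So the next iteration selects an index of $J$. ∎

### D. Proof of Corollary 1

Substitute $\|Ax\|\le\overline W_{k_1\cdots k_n}^{1/2}\|x\|$ into (11). This gives

$$\Gamma x_{\min}>\big(\overline W_s^{1/2}+\sqrt s\,\overline W_{sk}^{1/2}\big)\|v\|\ge2\overline W_1^{1/2}\|v\|. \tag{14}$$

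Since $s\le k$, we have $\Gamma\le\underline W_k-k\mu=\underline W_{2k}$. So Theorem 2 applies.

Now suppose that $n\ge2$ and that the hypotheses use the shape-dependent constants of Remark 1. The bound on $\|Ax\|$ still holds, by (13) applied to the $k_1\times\cdots\times k_n$ box containing $\Xi$. Every upper constant is at least $1+\nu$, so (14) holds. Every lower constant is at most $1-\nu$, so $0<\Gamma\le1-\nu-k^2\mu$. Since $k^2\ge\max\{sk,2k\}-1$, the values $\underline W_{sk}$ and $\underline W_{2k}$ given by (2) are both at least $\Gamma$. Theorem 2 applies again. ∎

### E. Proof of Theorem 3

We show that for $c=l,\dots,K$ there is a set $J$, disjoint from $\Xi^c$, with

$$|J|\le K-c\qquad\text{and}\qquad\|P^\perp_{\Xi^c\cup J}\,y\|\le\|v\|. \tag{15}$$

At $c=l$, take $J=\Xi\setminus\Xi^l$. At $c=K$, (15) is the theorem.

Suppose that (15) holds at some $c<K$. Put $T=\Xi^c$, and let $\Theta$ be the next selection. If $J$ is empty or meets $\Theta$, then $J\setminus\Theta$ satisfies (15) at $c+1$.

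Otherwise, put $w=P^\perp_{T\cup J}\,y$, so that $r^c=P_T^\perp Ah+w$ for some $h$ supported on $J$. Choose $i\in J$ to maximize $\|h_i\|$, and call the maximum $a$. Let $h'$ be $h$ with block $i$ set to zero, and put

$$w'=w+P_T^\perp A_ih_i=r^c-P_T^\perp Ah'.$$

*Cost of deleting $i$.* The vector $P_T^\perp A_ih_i$ lies in the range of $A_{T\cup J}$, so it is orthogonal to $w$. Hence

$$\|w'\|^2\le\|w\|^2+\overline W_1a^2.$$

*Gain from inserting $\Theta$.* Since $A_i^{\rm H}w=0$, inequality (7) shows that $i$ has score at least $\underline W_Ka$. As $i$ was not selected, so does every $g\in\Theta$. Applying (8) to $h'$ gives

$$\|A_g^{\rm H}w'\|\ge\underline W_Ka-K\mu a=\underline W_{2K}\,a\qquad(g\in\Theta).$$

By (6), $\|A_\Theta\|^2\le\overline W_s$. With (12), this yields

$$\|P_\Theta w'\|^2\ge\frac{\|A_\Theta^{\rm H}w'\|^2}{\overline W_s}\ge\frac{s\,\underline W_{2K}^2\,a^2}{\overline W_s}\ge\overline W_1a^2.$$

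The gain covers the cost, so $\|P_\Theta^\perp w'\|\le\|w\|\le\|v\|$. Moreover,

$$y-P_\Theta^\perp w'=P_Ty+P_T^\perp Ah'+P_\Theta w'$$

lies in the span of the blocks indexed by $T\cup\Theta\cup(J\setminus\{i\})$. Thus $J\setminus\{i\}$ satisfies (15) at $c+1$. ∎

### F. Proof of Corollary 2

We have $\xi\ge b>1$. If $\theta=0$, then $r^l=P_{\Xi^l}^\perp v$ and we are done. Let $\theta\ge1$, and put

$$K=l+\theta,\qquad L=\underline W_{sK+\theta}>0,\qquad \rho=\underline W_1/\overline W_1\le1.$$

Then $\underline W_{sK}\ge L>0$. It remains to check the second condition in (12).

From $q<1$ we get $\omega<\underline W_k/\overline W_{\theta^n}\le\rho$. The two terms in the definition of $\omega$ give two facts.

- Since $1-\rho\le\omega<\rho$, we have $\rho>1/2$. Hence $\lambda\ge\underline W_1>\overline W_1/2$.
- Since $\eta\beta(1-\eta\beta)\le1/4$, we have $4\beta\le\omega<1$. With $\alpha\le s/e$, this gives $sL>(e\ln4)\overline W_s>3\overline W_s$.

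The second fact forces $s>3$, because $L\le1\le\overline W_s$. Therefore

$$\underline W_{2K}\ge L>3\overline W_s/s. \tag{16}$$

We also have $\underline W_{2K}>\overline W_1/3$. For $s\le6$, this follows from (16). For $s>6$, the inequality $sK\mu<\lambda$ gives $\underline W_{2K}>2\lambda/3>\overline W_1/3$.

Multiplying the two lower bounds gives $s\,\underline W_{2K}^2>\overline W_1\overline W_s$. So Theorem 3 applies. ∎

### G. Proof of Theorem 1

In both cases we show that, while $\Xi\not\subseteq\Xi^l$, the residual is nonzero and the next iteration selects a new index of $\Xi$. Then $\Xi\subseteq\Xi^l$ for some $l\le k$. At that point $A_{\Xi^l}$ has full column rank, by (6) in case (a) and by assumption in case (b). The least-squares fit is therefore $x$.

(a) Appendix C with $v=0$ gives both a positive score and a new index of $\Xi$.

(b) Full column rank gives $r^l\ne0$. The vector $r^l$ lies in the range of $A_V$, and the indices of $\Xi^l$ have score zero. Hence $p=\max_{i\in\Xi}\|A_i^{\rm H}r^l\|$ is positive, and $\|A_V^{\rm H}r^l\|=Z_lp$.

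Suppose that no new index of $\Xi$ is selected. Then $s$ indices outside $\Xi$ have score at least $p$, and so

$$\sqrt s\,p\le\|A_{\Psi_l}^{\rm H}r^l\|=\|(A_V^\dagger A_{\Psi_l})^{\rm H}A_V^{\rm H}r^l\|\le\|A_V^\dagger A_{\Psi_l}\|\,Z_l\,p.$$

This contradicts the hypothesis. ∎
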